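\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\essinf}{\operatorname*{ess\,inf}}

\begin{document}

\title{A sharp threshold for existence and uniqueness of open-loop mean-variance equilibria in incomplete markets with random interest rate}
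\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop equilibrium strategies of the dynamic mean-variance problem with constant risk aversion. The market is Brownian, has bounded random coefficients and non-degenerate volatility, and may be incomplete. Strategies are square integrable, and the equilibrium condition is imposed at almost every time. Let $\om$ bound the oscillation of the accumulated interest rate, and let $K$ bound the integrated squared Sharpe ratio. We prove that well-posedness over this class of markets is governed by $\om e^{\om K}$. If this number is below an absolute constant, every market in the class has exactly one equilibrium. If it is above another absolute constant, the class contains a market in which every real number is the expected terminal wealth of some equilibrium. It also contains a market in which, for each risk aversion, at most one initial wealth admits an equilibrium. Thus the critical oscillation is $(\log K-\log\log K+O(1))/K$ as $K\to\infty$. A further example, with zero risk premium, shows that the pure variance problem can have infinitely many equilibria with bounded wealth.
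\end{abstract}

\section{Introduction}

Markowitz's mean-variance criterion does not obey the dynamic programming principle. A plan that is optimal today is usually abandoned tomorrow. A standard response to this time inconsistency is to look for an equilibrium strategy, from which no short deviation is profitable. Such a strategy can be called the time consistent solution of the problem only if there is exactly one.

Two notions of equilibrium are in use. Closed-loop equilibria were studied in \cite{BC}, \cite{BMZ} and, with random coefficients, in \cite{W2}. We deal with the open-loop equilibria introduced by Hu, Jin and Zhou \cite{HJZ1}. In a complete market with deterministic interest rate, they proved existence in \cite{HJZ1} and uniqueness in \cite{HJZ2}.

For constant risk aversion the theory has been extended in two directions. The first allows the market to be incomplete and keeps the interest rate deterministic. See Czichowsky \cite{Cz} for semimartingale markets and \cite{YW} for stochastic volatility models. The second allows the interest rate to be random and keeps the market complete. Here Wei and Wang \cite{WW} constructed an equilibrium, and Wang \cite{W1} proved its uniqueness for one stock driven by one Brownian motion. Coefficients driven by a Markov chain were treated in \cite{WJW}. The paper \cite{W1} is our starting point. It closes with the expectation that its conclusions carry over to several assets and several Brownian motions.

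In this paper we allow incompleteness and a random interest rate together. We show that this expectation then fails, and we determine when the failure sets in. Let $r$ be the interest rate and $\theta$ the market price of risk. Denote by $\sM(\om,K)$ the class of Brownian markets with bounded coefficients and non-degenerate volatility such that
\begin{equation}\label{class}
\esssup\int_0^Tr\,dt-\essinf\int_0^Tr\,dt\le\om,\qquad \int_0^T|\theta|^2dt\le K\quad\text{a.s.}
\end{equation}
For constant risk aversion and square integrable strategies, with the equilibrium condition imposed at almost every time, we find absolute constants $0<c_0<C_0$ with the following properties.

\begin{itemize}
\item If $\om e^{\om K}\le c_0$, every market in $\sM(\om,K)$ has a unique equilibrium (Theorem \ref{T1}). No Markov property or smoothness is assumed, and the dimensions are arbitrary.
\item If $\om e^{\om K}\ge C_0$, uniqueness fails in one market of $\sM(\om,K)$ and existence fails in another (Theorem \ref{T2}). Both markets have one stock of constant volatility and two Brownian motions. In the first, the expected terminal wealth of an equilibrium can be any real number.
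\end{itemize}

In particular, an arbitrarily small interest rate risk can destroy uniqueness when $K$ is large. We also show that stronger integrability of wealth does not restore uniqueness in general. In a market with zero risk premium, the pure variance problem can have infinitely many equilibria with bounded wealth (Theorem \ref{T3}).

The proof in \cite{W1} rests on an algebraic identity between the components of a Riccati system, which is not available in incomplete markets (Remark \ref{Rh}). The defect in this identity is at most about $\om$. It allows the leading Riccati coefficient to range between about $e^{-\om K}$ and $e^{\om K}$. On a short time interval, the equilibrium equation is a weighted orthogonal projection plus a non-symmetric term of relative size $\om e^{\om K}$. This gives the positive result. For the converse we build markets in which the coefficient reaches both ends of its range, up to constant factors. We then join these markets by an infinite sequence of coin tosses.

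Some ideas are borrowed. Recovering a Riccati solution from open-loop solvability is familiar in stochastic linear quadratic control; see \cite{SXY}. The count of stable modes behind Proposition \ref{loop} is in the spirit of Blanchard and Kahn \cite{BK}, and the cycle in Theorem \ref{T3} was suggested by Tartar's four-point configuration \cite{Ta}. Ill-posed systems of backward equations with quadratic or BMO coefficients are known in other settings \cite{FR}, \cite{JZ}.

The paper is arranged as follows. Section 2 fixes the notation and the model. Section 3 characterizes equilibria by a linear equation. Section 4 proves existence and uniqueness below the threshold, and Section 5 constructs the markets above it. Section 6 concludes.

\section{Preliminary notations and model formulation}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\FF=\{\cF_t\}$, and put $\E_t=\E[\,\cdot\,|\cF_t]$. We write $L^2_\FF$ for the progressively measurable processes that are square integrable for $dt\otimes d\PP$. For a progressively measurable $Z$ and $I=[s,t]$, set
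$$\|Z\|_I^2:=\sup_\tau\ \esssup\ \E_\tau\int_\tau^t|Z|^2du,$$
where $\tau$ ranges over the stopping times with values in $I$. We use three standard facts.

\begin{itemize}
\item[(F1)] For continuous adapted $U$, we have $\E_\tau\int_\tau^tU^2|Z|^2du\le\|Z\|_I^2\,\E_\tau\sup_{[\tau,t]}U^2$. This follows by integrating by parts against the running maximum of $U^2$.
\item[(F2)] If $\|Z\|_I<\infty$, the stochastic exponential of $\int Z\cdot dW$ is a martingale on $I$ \cite[Theorem 2.3]{Ka}.
\item[(F3)] If $\|Z\|_I<1$, then $\E_\tau\exp\int_\tau^t|Z|^2du\le(1-\|Z\|_I^2)^{-1}$ \cite[Theorem 2.2]{Ka}.
\end{itemize}

The market consists of a bank account $S^0_t=\exp\int_0^tr\,ds$ and $d_0\le d$ stocks. The stocks have excess return $\beta\in\RR^{d_0}$ and volatility $\sigma\in\RR^{d_0\times d}$.

\medskip
(H0) The processes $r,\beta,\sigma$ are bounded and progressively measurable, and $\sigma\sigma^\top$ is uniformly positive definite.
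\medskip

Put $\theta:=\sigma^\top(\sigma\sigma^\top)^{-1}\beta$ and $\Pi:=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma$. Thus $\Pi$ is an orthogonal projection and $\Pi\theta=\theta$. The class $\sM(\om,K)$ consists of all markets, of any dimensions, that satisfy (H0) and (\ref{class}).

A strategy is an $\RR^{d_0}$-valued process $u\in L^2_\FF$. Its wealth satisfies
$$dX=(rX+u\cdot\beta)dt+u^\top\sigma\,dW,\qquad X_0=x_0\in\RR.$$
For a constant $\gamma\ge0$, the cost at time $t$ is
$$J_t(u):=\Var_t[X_T]-\gamma\,\E_t[X_T].$$

\begin{definition}\label{D}
A strategy $u$ is an (open-loop) equilibrium if, for almost every $t\in[0,T)$, every $v\in L^2(\cF_t;\RR^{d_0})$ and every sequence $\e_k\downarrow0$,
\begin{equation}\label{ineq}
\liminf_{k\to\infty}\frac{J_t(u+v\mathbf 1_{[t,t+\e_k]})-J_t(u)}{\e_k}\ge0\quad\text{a.s.}
\end{equation}
\end{definition}

\begin{remark}
In \cite{HJZ2} and \cite{W1} the inequality is required at every $t$. Our uniqueness and non-existence statements therefore apply to that definition as well. The equilibria in Theorems \ref{T2} and \ref{T3} satisfy (\ref{ineq}) at every $t$. Only the existence part of Theorem \ref{T1} uses the null set of times.
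\end{remark}

\section{A characterization of open-loop equilibrium strategies}

Put $R:=S^0_T$, $x:=X/S^0$ and $\pi:=\sigma^\top u/S^0$. Strategies correspond bijectively to processes $\pi=\Pi\pi\in L^2_\FF$, and
\begin{equation}\label{wealth}
dx=\pi\cdot(\theta\,dt+dW).
\end{equation}
We introduce the square integrable martingales
$$B_t:=\E_t[R],\qquad m_t:=\E_t[Rx_T],\qquad A_t:=\E_t[R^2x_T],$$
and denote their integrands by $Z^B,Z^m,Z^A$. We also put
$$\lambda:=\gamma/2,\qquad\eta:=Z^B/B,\qquad\kappa:=\theta+\Pi\eta,\qquad G:=B\kappa=\theta B+\Pi Z^B.$$
For $d=1$, the necessity part of the next lemma is contained in \cite[Theorem 3.2]{W1}.

\begin{lemma}\label{char}
Suppose (H0) holds. A strategy is an equilibrium if and only if
\begin{equation}\label{E}
\theta A+\Pi Z^A=(m+\lambda)G,\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
If $\Pi Z^B$ is bounded on a right neighbourhood of each time, then (\ref{E}) implies (\ref{ineq}) at every $t$.
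\end{lemma}

\begin{proof}
Let $\Lambda$ be the left side of (\ref{E}) minus the right side. Fix $t$ and $v$, and put $\psi:=\sigma^\top v/S^0$ and $\zeta:=\int_t^{t+\e}\psi\cdot(\theta\,ds+dW)$. The perturbed terminal wealth is $R(x_T+\zeta)$. Hence $J_t$ increases by $2\E_t[(A_T-(m_t+\lambda)B_T)\zeta]+\Var_t[R\zeta]$. By It\^o's formula this equals
\begin{equation}\label{expand}
2\E_t\int_t^{t+\e}\psi\cdot\Lambda\,ds+2\E_t\int_t^{t+\e}(m_s-m_t)\,\psi\cdot G\,ds+\Var_t[R\zeta].
\end{equation}
The last term lies in $[0,C|v|^2\e]$. The middle term is at most $C|v|(\e\,g_1(\e)g_2(\e))^{1/2}$ in absolute value, where
$$g_1(\e):=\E_t\int_t^{t+\e}|G|^2ds,\qquad g_2(\e):=\E_t\int_t^{t+\e}|Z^m|^2ds.$$
For almost every $t$ we have $\E[(g_1+g_2)(\e)]=O(\e)$, so $\sum_k2^{3k/4}(g_1+g_2)(2^{-k})<\infty$ a.s. By monotonicity, $g_1+g_2=o(\e^{3/4})$, and the middle term is $o(\e)$. If $G$ is bounded to the right of $t$, the same conclusion follows from $g_1=O(\e)$ and $g_2=o(1)$. This proves both sufficiency statements.

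Conversely, apply Lebesgue's differentiation theorem to the $L^1(\Omega)$-valued function $s\mapsto\sigma_s\Lambda_s/S^0_s$. For almost every $t$, the averages $\e^{-1}\E_t\int_t^{t+\e}\sigma\Lambda/S^0\,ds$ converge to $\sigma_t\Lambda_t/S^0_t$ in $L^1$, hence a.s.\ along a sequence. Then (\ref{ineq}) and (\ref{expand}) give $2v\cdot\sigma_t\Lambda_t/S^0_t+C|v|^2\ge0$ for all rational $v$. Thus $\sigma\Lambda=0$, and $\Lambda=\Pi\Lambda=0$.
\end{proof}

Equation (\ref{E}) makes sense for any $\lambda\in\RR$ and any $\cF_T$-measurable $R>0$ with $\log R$ bounded. It is unchanged if $R$ and $\lambda$ are divided by the same positive constant. A \emph{solution on $[s,T]$} is a process (\ref{wealth}), with $x_s\in L^2(\cF_s)$ and $\pi=\Pi\pi\in L^2_\FF$, for which (\ref{E}) holds on $[s,T]$. A solution with $\lambda=0$ and $x_s=1$ is called \emph{basic}. The equation is linear in $(x,\lambda)$. When $\lambda=0$, solutions may be multiplied by bounded $\cF_s$-measurable variables.

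\begin{remark}\label{complete}
In a complete market ($d_0=d$), uniqueness holds in every dimension, as expected in \cite{W1}. Indeed, let $x_0=\lambda=0$, and put $a:=A/B$ and $D:=a-m$. Then $da=-D\kappa\cdot(dW-\eta\,dt)$. The drift of $BD^2$ is
$$B\big(2\kappa\cdot\eta\,D^2+|Z^D|^2+2D\eta\cdot Z^D\big)\ge-|\theta|^2BD^2.$$
Since $D_T=0$, we get $D=0$. So $X_T=a_T$ is constant. As $x$ is a martingale under the risk-neutral measure, this constant is zero.
\end{remark}

\section{Existence and uniqueness below the threshold}

In this section we normalize $R$ so that $1\le R\le e^\om$, and we assume $\int_0^T|\theta|^2dt\le K$. With $\bar\om:=e^\om-1$ we have $\|\eta\|_{[0,T]}\le\|Z^B\|_{[0,T]}\le\bar\om$. We treat two hypotheses together. The second is needed for the building blocks of Section 5.

\medskip
(H1) $\om e^{\om K}\le c_0$, where $c_0>0$ is a sufficiently small absolute constant.

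\smallskip
(H2) $\Pi Z^B$ is bounded.

\begin{lemma}\label{apriori}
Suppose (H1) or (H2) holds. Let $x$ be a basic solution on $[s,T]$ such that, for some constant $C'$,
\begin{equation}\label{star}
x^2\le C'xA,\qquad |A|+|m|\le C'|x|\qquad\text{on }[s,T].
\end{equation}
Then $x>0$, $0<m\le A$ and $L^{-1}\le A/x\le L$, where $L$ depends neither on $s$ nor on $C'$. Under (H1) one can take $L=Ce^{\om K}$, with an absolute constant $C$ that does not depend on $c_0$.
\end{lemma}

\begin{proof}
Let $\tau_0$ be the first zero of $x$, or $T$ if there is none. Before $\tau_0$, define
$$y:=\log\frac A{Bx},\qquad h:=\frac{Bm}A,\qquad\nu:=\frac{Z^A}A-\eta,\qquad\alpha:=\frac\pi x,\qquad z:=\nu-\alpha.$$
By (\ref{star}), $y$ and $h$ are bounded. Equation (\ref{E}) reads
\begin{equation}\label{nu}
\Pi\nu=(h-1)\kappa .
\end{equation}
Hence $\alpha=(h-1)\kappa-\Pi z$ and $\nu=(h-1)\kappa+\Pi^\perp z$, where $\Pi^\perp:=\mathrm{Id}-\Pi$. By It\^o's formula the drift of $y$ is $-\frac12|\nu|^2-\nu\cdot\eta-\alpha\cdot\theta+\frac12|\alpha|^2$. Substituting, we obtain
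\begin{equation}\label{dy}
dy=\Big[-(h-1)|\kappa|^2+\tfrac12|\Pi z|^2-\tfrac12|\Pi^\perp z|^2\Big]dt+z\cdot(dW+\varphi\,dt),\qquad\varphi:=(2-h)\kappa-\eta.
\end{equation}

The total drift in (\ref{dy}) is bounded in absolute value by $|z|^2+C''(|\theta|^2+|\eta|^2)$. It\^o's formula for the bounded process $e^{4y}$, with localization, gives $\E\int_s^{\tau_0}|z|^2dt<\infty$. So $\int_s^{\tau_0}|\alpha|^2dt<\infty$. Before $\tau_0$, the process $x$ is the stochastic exponential of $\int\alpha\cdot(\theta\,dt+dW)$, and therefore $x_{\tau_0}>0$. Thus $x>0$ on $[s,T]$. It follows that $e^{-\om}\le m/A\le1$ and $|h-1|\le\bar\om$.

By (F2), $W':=W+\int_s^\cdot\varphi\,dt$ is a Brownian motion under an equivalent probability $\PP'$. Put $\hat y:=y+\int_s^\cdot(h-1)|\kappa|^2dt$. By (\ref{dy}), both $e^{\hat y}$ and $e^{-\hat y}$ are local $\PP'$-submartingales. Moreover $0\le y_T=\log R\le\om$, and
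$$\bar\om|\kappa|^2\le\bar\om(1+\bar\om)|\theta|^2+(1+\bar\om)|\Pi\eta|^2.$$
By dominated convergence,
\begin{equation}\label{ybound}
e^{|y_t|}\le e^{\om+\bar\om(1+\bar\om)K}\ \E'_t\exp\Big((1+\bar\om)\int_t^T|\Pi\eta|^2du\Big),
\end{equation}
provided the last expectation is finite. Under (H2) this proves the lemma.

Under (H1) we have $\om\le c_0$ and $\om^2K\le c_0$. Hence $\bar\om(1+\bar\om)K\le\om K+C$. Also $|\varphi|\le3(|\theta|+|\eta|)$ and $dB=B\eta\cdot(dW'-\varphi\,dt)$. Apply It\^o's formula to $(B-1)^2\le\bar\om^2$ between a stopping time $\tau$ and a localizing time $\tau'$. This gives
$$\E'_\tau\int_\tau^{\tau'}|\eta|^2du\le\bar\om^2+C\bar\om\,\E'_\tau\int_\tau^{\tau'}|\eta|(|\theta|+|\eta|)du\le C\bar\om^2(1+K)+\frac12\E'_\tau\int_\tau^{\tau'}|\eta|^2du.$$
For small $c_0$ we get $\E'_\tau\int_\tau^T|\eta|^2du\le\frac14$. By (F3), applied under $\PP'$, the expectation in (\ref{ybound}) is at most $2$. Since $A/x=Be^y$, the lemma follows.
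\end{proof}

\begin{proposition}\label{wp}
Suppose (H1) or (H2) holds. For all $s\in[0,T]$, $x_s\in L^2(\cF_s)$ and $\lambda\in\RR$, equation (\ref{E}) has a unique solution on $[s,T]$. The basic solution is strictly positive.
\end{proposition}

\begin{proof}
Call $t$ \emph{good} if (\ref{E}) is uniquely solvable on $[t,T]$ for all data and the basic solution satisfies (\ref{star}). The time $T$ is good. Let $L$ be as in Lemma \ref{apriori}. Every interval $I=[s,t]$ shorter than some fixed length satisfies
\begin{equation}\label{mesh}
\int_I|\theta|^2du\le\tfrac14,\qquad 8L\|G\|_I\le1.
\end{equation}
Under (H2) this holds because $G$ is bounded. Under (H1) we use $\|G\|_I\le e^\om\|\theta\|_\infty|I|^{1/2}+\bar\om$ and $8L\bar\om\le C\om e^{\om K}\le\frac12$. It suffices to show that $s$ is good whenever $t$ is good and (\ref{mesh}) holds.

Let $x^{(1)}$ be the basic solution on $[t,T]$, and let $x^{(0)}$ be the solution with $x_t=0$ and $\lambda=1$. Every solution on $[t,T]$ equals $x_tx^{(1)}+\lambda x^{(0)}$. To see this, subtract $\lambda x^{(0)}$, multiply by $\mathbf 1_{\{|x_t|\le k\}}$ and use uniqueness. Consequently
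\begin{equation}\label{dec}
A_t=Mx_t+\lambda f,\qquad m_t=Nx_t+\lambda g,
\end{equation}
with fixed $M,N,f,g\in L^2(\cF_t)$. By Lemma \ref{apriori}, $L^{-1}\le M\le L$ and $0<N\le M$.

Let $x$ be any process (\ref{wealth}) on $I$ with square integrable data. Let $\tau$ be a stopping time in $I$, and put $V:=\E_\tau[Mx_t^2]$. The first condition in (\ref{mesh}) gives
\begin{equation}\label{norm}
x_\tau^2+\E_\tau\int_\tau^t|\pi|^2du\le4\E_\tau[x_t^2]\le4LV.
\end{equation}
By (F1) and Doob's inequality, $\E_\tau\int_\tau^t|\E_u[Nx_t]|^2|G_u|^2du\le4\|G\|_I^2LV$. Therefore
\begin{equation}\label{pert}
\Big|\E_\tau\int_\tau^t\E_u[Nx_t]\,\pi_u\cdot G_u\,du\Big|\le4L\|G\|_IV\le\tfrac12V.
\end{equation}

Let $H$ be the Hilbert space of processes $\pi=\Pi\pi\in L^2_\FF$ on $I$, and write $\Gamma\pi:=\int_I\pi\cdot(\theta\,du+dW)$. Both sides of (\ref{E}) belong to $H$, by (F1). So (\ref{E}) holds on $I$ if and only if
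$$\E[A_t\,\Gamma\pi']=\E\int_I(m+\lambda)\,\pi'\cdot G\,du\qquad\text{for all }\pi'\in H.$$
Insert (\ref{dec}) and $x_t=x_s+\Gamma\pi$. The equation becomes $\mathfrak b(\pi,\pi')=\mathfrak l(\pi')$, where $\mathfrak l$ is a bounded linear functional and
$$\mathfrak b(\pi,\pi'):=\E[M\,\Gamma\pi\,\Gamma\pi']-\E\int_I\E_u[N\Gamma\pi]\,\pi'_u\cdot G_u\,du.$$
This form is bounded. By (\ref{norm}) and (\ref{pert}), $\mathfrak b(\pi,\pi)\ge\|\pi\|_H^2/(8L)$. The Lax--Milgram theorem gives unique solvability on $[s,T]$.

It remains to check (\ref{star}) for the basic solution. On $[t,T]$ it is inherited from $x^{(1)}$. On $I$, the drift of $xA$ is $m\,\pi\cdot G$. So (\ref{pert}) and (\ref{norm}) give $x_\tau A_\tau\ge V/2\ge x_\tau^2/(8L)$. We also have $|A_\tau|,|m_\tau|\le(LV)^{1/2}$. Hence $V\le4Lx_\tau^2$, and $|A_\tau|,|m_\tau|\le2L|x_\tau|$.
\end{proof}

Lemma \ref{char} and Proposition \ref{wp} yield our first main result.

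\begin{theorem}\label{T1}
There is an absolute constant $c_0>0$ with the following property. If $\om e^{\om K}\le c_0$, then every market in $\sM(\om,K)$ has exactly one equilibrium for each $x_0\in\RR$ and $\gamma\ge0$.
\end{theorem}

\begin{remark}\label{Rh}
In the notation of \cite{W1}, the basic solution gives $P_1=2A/((S^0)^2x)$, $P_2=-2B/S^0$ and $P_3=m/(S^0x)$. Thus $P_1+P_2P_3=(1-h)P_1$. The identity $P_1+P_2P_3=0$ used there says that $h=1$. The term $(h-1)|\kappa|^2$ in (\ref{dy}), which is the source of the factor $e^{\om K}$, is then absent.
\end{remark}

\section{Non-uniqueness and non-existence above the threshold}

From now on there is one stock, $W=(W^1,W^2)$ and $\sigma=(1,0)$. We regard $\theta$ as a scalar. Equation (\ref{E}) becomes
\begin{equation}\label{E2}
\theta A+Z^{A,1}=(m+\lambda)(\theta B+Z^{B,1}),\qquad dx=\pi(\theta\,dt+dW^1).
\end{equation}

\subsection{Models and their states}

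A \emph{model} on a time interval is a pair $(R,\theta)$ determined by the increments of $W$ on that interval, where $\log R$ is bounded and $\theta$ is bounded and progressively measurable. We consider (\ref{E2}) with the right endpoint of the interval in place of $T$. The \emph{cost} of the model is $\esssup\int\theta^2dt$. By Brownian scaling a model can be moved to any interval, with the same cost and with corresponding solutions.

Every model is realized by a market. Place the model on $[0,T/2]$, and set $r=1$ and $\beta=\theta$ there. On $(T/2,T]$ set
$$r=1+\frac2T\log\frac R{\essinf R},\qquad\beta=0.$$
Then $S^0_T=cR$ for a constant $c>0$. On $(T/2,T]$, equation (\ref{E2}) says that $\pi=0$. So the equilibria of this market are exactly the solutions of the model with $\lambda=\gamma/(2c)$, and $\E[X_T]=cm_0$. The market lies in $\sM(\om,K)$ if $\log R$ has oscillation at most $\om$ and the cost is at most $K$.

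A model is \emph{regular} if $Z^{B,1}$ is bounded. By Proposition \ref{wp}, a regular model has a unique basic solution $x^{(1)}$, which is positive. Its \emph{state} is the triple of positive numbers
$$(B,n,M):=(B_0,\ m_0/A_0,\ A_0),$$
computed from $x^{(1)}$ at the initial time. We write $h=Bn$. A \emph{state of cost at most $k$} is the state of some regular model of cost at most $k$.

We often \emph{insert} a regular model into a larger one, at a time $s$ and on an event $E\in\cF_s$. This means that on $E$ the data $R$ and $\theta$ after time $s$ are those of a copy of the regular model, driven by the increments of $W$ after $s$. Let $x^{(0)}$ be the solution of the copy with initial value $0$ and $\lambda=1$. The process $x_sx^{(1)}+\lambda x^{(0)}$ is square integrable by independence, and it solves (\ref{E2}) on $E$ after time $s$. It is the only such continuation. Indeed, the difference of two continuations, multiplied by $\mathbf 1_E$, solves the equation of the copy with zero data, so it vanishes by Proposition \ref{wp}. Hence every solution of the larger model satisfies
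\begin{equation}\label{insert}
A_s=Mx_s+\lambda f,\qquad m_s=nMx_s+\lambda g\qquad\text{on }E,
\end{equation}
where the constants $f,g$ depend only on the inserted model.

\begin{lemma}\label{ops}
{\rm(i)} For each constant $R>0$, the triple $(R,1/R,R^2)$ is a state of cost $0$.

{\rm(ii) (Mixing)} Given two states of cost at most $k$, every convex combination of them in the coordinates $(B,nM,M)$ is a state of cost at most $k$.

{\rm(iii) (Growth)} If $(B,n,M)$ is a state of cost at most $k$ and $k'\ge0$, then $(B,n,Me^{(h-1)k'})$ is a state of cost at most $k+k'$.

The operations {\rm(ii)} and {\rm(iii)} do not enlarge the range of $R$.
\end{lemma}

\begin{proof}
For (i), take $\theta=0$ and $x=1$. For (ii), begin with an interval on which $\theta=0$, and let an event determined by $W^2$ decide which model is inserted next. On this interval $x=1$ solves (\ref{E2}), because $Z^{A,1}=Z^{B,1}=0$.

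For (iii), begin with $[0,1]$, on which $\theta=\sqrt{k'}$, and then insert the given model. On $[0,1]$ a solution is given by
$$dA=(h-1)\theta A\,dW^1,\qquad m=nA,\qquad x_t=M^{-1}e^{-(h-1)k'(1-t)}A_t.\qedhere$$
\end{proof}

Under mixing with weights $w_i$, the coordinate $n$ is averaged with weights proportional to $w_iM_i$.

\begin{lemma}\label{free}
Let $B,n>0$. For all sufficiently small $M>0$, the triple $(B,n,M)$ is the state of a regular model with $\theta=0$ whose basic solution is bounded.
\end{lemma}

\begin{proof}
On $[0,1]$ take $\theta=0$ and $R=BF/\E F$, where $F=\exp(c\tanh W^1_1)$ and $c\ge0$. This model is regular. The process $x_t=\E_t[1/R]$ is a bounded solution, with $m_t=1$ and $A_t=B_t$. The state is $(B,\,1/B,\,B^2/(\E F\,\E F^{-1}))$. As $c$ varies, we obtain $(B,1/B,M)$ for all $M\in(0,B^2]$.

In general, choose $0<B'<\min(B,1/n)$ and $B''>\max(B,1/n)$. Write $B=wB'+(1-w)B''$ and $n=\tilde w/B'+(1-\tilde w)/B''$, with $w,\tilde w\in(0,1)$. Now mix the states
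$$\Big(B',\frac1{B'},\frac{\tilde wM}w\Big)\quad\text{and}\quad\Big(B'',\frac1{B''},\frac{(1-\tilde w)M}{1-w}\Big)$$
with weights $w$ and $1-w$.
\end{proof}

\subsection{States reached with a small interest rate risk}

In this subsection $\om>0$ is sufficiently small and all models satisfy $1\le R\le e^\om$. Hence $1\le B\le e^\om$ and $e^{-\om}\le n\le1$. The symbols $O(\cdot)$ and $\asymp$ refer to absolute constants. We put $\ell:=300\log(1/\om)$.

The next lemma takes $(B,n)$ from one state and $M$ from another, at a cost much smaller than $1/\om$. It uses an event that is very unlikely under $\PP$ but very likely under the pricing measure.

\begin{lemma}\label{splice}
Let $(B,n,M)$ and $(B',n',M')$ be states of cost at most $k$, with $M,M'\in[\om^2,\om^{-2}]$. Put
$$\varrho:=|h-1|+|h'-1|+\om|\log(M/M')|.$$
Then there is a state $(B'',n'',M'')$ of cost at most $k+\ell$ such that
$$|B''-B|+|n''-n|\le\om^{10},\qquad|\log(M''/M')|\le C_1(\om+\ell\varrho),$$
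where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
On $[0,1]$ let $\theta=\sqrt\ell$. Let $\chi$ be the function of $W^1_1$ that equals $1$ below $-\theta/2$, equals $0$ above $1-\theta/2$, and is affine in between. On $[1,2]$ let $\theta=0$. Use the increment of $W^2$ on $[1,2]$ to select the second model with probability $\chi$, and the first model otherwise. Insert the selected model at time $2$.

On $[0,1]$ the martingale $B_t$ depends only on $W^1$, and $\eta=O(\om)$. On $[1,2]$ we have $Z^{B,1}=0$. So the new model is regular. By uniqueness from time $1$ and the proof of Lemma \ref{ops}(ii), its basic solution satisfies $A_1=M_1x_1$ and $m_1=n_1A_1$. Here $(B_1,n_1,M_1)$ is the mixture of the two states with weights $1-\chi$ and $\chi$.

All data of the resulting linear problem on $[0,1]$ are adapted to $W^1$. Conditioning the solution on $W^1$ therefore gives another solution. By uniqueness, the basic solution on $[0,1]$ is adapted to $W^1$. With $a_t:=A_t/B_t$ and $h_t:=m_t/a_t$, formula (\ref{nu}) gives
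\begin{equation}\label{da}
da=(h_t-1)\kappa\,a\,(dW^1-\eta\,dt),\qquad|\kappa|\le2\sqrt\ell,\qquad h_t-1=O(\om).
\end{equation}

We sharpen the last bound. The weights that define $n_1$ differ from $1-\chi$ and $\chi$ by at most $|\log(M/M')|$. Since $B-B'$ and $n-n'$ are $O(\om)$, we get $B_1n_1-1=O(\varrho+\om^2)$. By (\ref{da}), the process $D:=a-m=(1-h_t)a$ has drift $\kappa\eta D$, and $|\kappa\eta|\le1$. Hence $|D_t|\le e\,\E_t|D_1|$. As $A$ is a positive martingale comparable to $a$, it follows that $h_t-1=O(\varrho+\om^2)$ on $[0,1]$.

Let $\QQ$ be the Girsanov measure under which $W^1_t+\theta t$ is a Brownian motion on $[0,1]$. Put $U:=A_1/A_0=e^{O(\om)}a_1/a_0$. From (\ref{da}) and the two bounds on $h_t-1$,
$$\E U=1,\qquad\E U^2+\E^\QQ U^2=O(1),\qquad\log\E^\QQ U=O(\om+\ell\varrho).$$
The Gaussian tail bound shows that $\PP(\chi\ne0)$ and $\QQ(\chi\ne1)$ are at most $e^{-\ell/10}=\om^{30}$. Since $x$ is a $\QQ$-martingale, the Cauchy--Schwarz inequality gives
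$$B''=\E B_1=B+O(\om^{30}),\qquad n''=\E[n_1U]=n+O(\om^{15}),\qquad\frac1{M''}=\E^\QQ\frac U{M_1}=\frac{\E^\QQ U}{M'}+O(\om^{13}).$$
Because $1/M'\ge\om^2$, the lemma follows.
\end{proof}

We use this lemma as follows. Given a state $\mathbf s$ and two reference states $\mathbf s^\pm$, apply it to $(\mathbf s,\mathbf s^+)$ and to $(\mathbf s,\mathbf s^-)$, and mix the two results. This changes each of the coordinates $B$ and $n$ of $\mathbf s$ by at most $\om^{10}$, and it gives $M$ any value between those of the two results. We call this \emph{resetting} $M$.

Next we show that $B$ and $n$ can be chosen almost independently, at cost $O(1/\om)$.

\begin{lemma}\label{amp}
For all $R',R''\in[1,e^\om]$ there is a state of cost $O(1/\om)$ with
$$B=R'+O(\om^{7/5}),\qquad n=1/R''+O(\om^{7/5}),\qquad\log M=O(\om^{1/5}).$$
\end{lemma}

\begin{proof}
Fix an odd integer $j\asymp\om^{-4/5}$. Let $P^\mu$ be the law of $j$ independent signs with mean $\mu$, let $E^\mu$ be its expectation, and let $\Sigma$ be the sum of the signs. For $\mu\in\{\om,\om^{3/5},\om^{1/5}\}$, consider the statement
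$$(\mathrm S_\mu)\qquad\text{there is a state of cost $O(1/\om)$ with }\log M=O(\mu)\text{ and }1-h\asymp\om\mu.$$
The equal mixture of the constant models $R=1$ and $R=e^\om$ has $M=\E R^2$ and $h=(\E R)^2/\E R^2$. So $(\mathrm S_\om)$ holds.

\emph{Step 1.} Assume $(\mathrm S_\mu)$. We claim that for every $F:\{\pm1\}^j\to[1,e^\om]$ there is a state of cost $O(1/\om)$ with
\begin{equation}\label{tree}
B=E^0[F]+O(\om^9),\qquad n=E^\mu[1/F]+O(\om^9),\qquad\log M=O(\mu).
\end{equation}
Let $\mathbf s^+$ be the state given by $(\mathrm S_\mu)$, and put $C_2:=2C_1+2$. By growth, at additional cost $2C_2\mu/(1-h^+)=O(1/\om)$, we obtain a state $\mathbf s^-$ with $M^-=M^+e^{-2C_2\mu}$. Put $M_0:=M^+e^{-C_2\mu}$.

For an initial segment $v$ of a sign sequence, set $B_v:=E^0[F\,|\,v]$ and $n_v:=E^\mu[1/F\,|\,v]$. By Pinsker's inequality, the two conditional laws are within total variation distance $\mu\sqrt j$. Hence
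\begin{equation}\label{hv}
B_vn_v-1=O(\om^2+\om\mu\sqrt j)=O(\mu\om^{3/5}).
\end{equation}
We construct states $\mathbf s_v$ by backward induction on the length $|v|$. The coordinates $B,n$ of $\mathbf s_v$ will be within $(j-|v|)\om^{10}$ of $B_v,n_v$. Its cost will exceed the cost bound for $\mathbf s^-$ by at most $(j-|v|)\ell$. Its third coordinate will be $M_0$ if $|v|<j$.

For $|v|=j$, take the constant model $R=F(v)$, for which $\log M=O(\om)$. Now suppose the states of the two children of $v$ have been constructed. By (\ref{hv}), when either of them is paired with $\mathbf s^\pm$ in Lemma \ref{splice}, we have $\varrho=O(\mu\om^{3/5})$. So $C_1(\om+\ell\varrho)\le2C_1\mu$, and $M$ can be reset to any value in $[M_0e^{-2\mu},M_0e^{2\mu}]$. Reset it to $(1\pm\mu)M_0$ for the child with last sign $\pm1$, and mix the two results with equal weights.

The mixture has $M=M_0$. It averages $B$ with weights $\frac12$, and $n$ with weights $\frac12(1\pm\mu)$. This completes the induction. Since $j\ell=o(1/\om)$, the state of the empty segment satisfies (\ref{tree}).

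\emph{Step 2.} Let $\mu\in\{\om,\om^{3/5}\}$. Take $F=e^\om$ on $\{\Sigma>0\}$ and $F=1$ elsewhere. Since $\mu^2j\le1$,
$$P^\mu(\Sigma>0)-\frac12=\frac j{2^j}\binom{j-1}{(j-1)/2}\int_0^\mu(1-t^2)^{(j-1)/2}dt\asymp\mu\sqrt j.$$
Also $E^0[F]\,E^0[1/F]=1+O(\om^2)$. So the state (\ref{tree}) has $1-h\asymp\om\mu\sqrt j$. Thus $(\mathrm S_\om)$ implies $(\mathrm S_{\om^{3/5}})$, which implies $(\mathrm S_{\om^{1/5}})$.

\emph{Step 3.} Let $\mu=\om^{1/5}$. Take $F=R''$ on $\{\Sigma>\mu j/2\}$ and $F=R'$ elsewhere. By Chebyshev's inequality, $P^0(\Sigma>\mu j/2)$ and $P^\mu(\Sigma\le\mu j/2)$ are at most $4/(\mu^2j)=O(\om^{2/5})$. Now (\ref{tree}) gives the lemma.
\end{proof}

\begin{lemma}\label{extreme}
Fix $L\ge1$, and let $\om$ be sufficiently small depending on $L$. For $R'\in\{1,e^\om\}$ and $M\in[\om/L,L/\om]$, there is a state
$$\big(R'+O(\om^{7/5}),\ e^{-\om/2},\ M\big)$$
of cost at most $(\log(L/\om)+O(1))/\om$.
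\end{lemma}

\begin{proof}
Lemma \ref{amp}, with $(R',R'')=(e^\om,1)$ and $(1,e^\om)$, gives two states with $h-1=\pm\om+O(\om^{7/5})$. Apply growth with $k'=\om^{-1}\log(4L/\om)$. We obtain states $\mathbf s^\pm$ with $M^\pm=(4L/\om)^{\pm1}(1+o(1))$.

Now take the two states of Lemma \ref{amp} with the given $R'$ and with $R''=1$ and $R''=e^\om$. When they are paired with $\mathbf s^\pm$, we have $\ell\varrho=o(1)$. So in both of them the third coordinate can be reset to the prescribed $M$. Their coordinates $n$ then lie on opposite sides of $e^{-\om/2}$, and a suitable mixture is the required state. Its cost is at most $O(1/\om)+k'+\ell$.
\end{proof}

\subsection{Joining two models by infinitely many coin tosses}

\begin{proposition}\label{loop}
There is an absolute constant $c_1>0$ with the following property. Take two regular models with states $(B_-,n,M_-)$ and $(B_+,n,M_+)$. Put
$$\Delta:=n(B_+-B_-),\qquad\e:=(M_-/M_+)^{1/2},$$
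and suppose that $0<|\Delta|\le c_1$ and $\e\le c_1|\Delta|$. Then there is a model that has $\theta=0$ on $[0,1]$, continues at time $1$ with one of the two given models, and has the following properties.

{\rm(i)} If $\Delta>0$, then for all $x_0,\lambda,z\in\RR$ it has a solution with initial value $x_0$ and $m_0=z$.

{\rm(ii)} If $\Delta<0$, then every solution with $\lambda=0$ has $x_0=0$.

In both cases $Z^{B,1}$ is bounded on a right neighbourhood of each time.
\end{proposition}

\begin{proof}
Define $\delta=\Delta/3+O(\Delta^2)$ by $\Delta=\delta(3+\delta)/(1+\delta)$, and put $p:=(1-\delta)/2$. Let $t_i:=1-2^{-i}$. Round $k=0,1,\dots$ has two halves.

\begin{itemize}
\item On $[t_{2k},t_{2k+1}]$, an event of probability $p$, determined by the increment of $W^2$, means ``continue''. Otherwise we exit to the model $-$.
\item On $[t_{2k+1},t_{2k+2}]$, the event $\mathcal C$ that the increment of $W^1$ is positive means ``continue''. Otherwise we exit to the model $+$.
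\end{itemize}

An exit occurs a.s., and the first exit determines the model inserted at time $1$. The statement on $Z^{B,1}$ is clear. The probability that no exit has occurred by time $t_{2k}$ is $(p/2)^k$.

After an exit, the rest of the model is regular and has the state of the selected model. So (\ref{insert}) holds at the exit time and at time $1$, with constants $f_\pm,g_\pm$. Let $Q$ be the bounded martingale on $[0,1]$ whose terminal value is $1+g_\pm-nf_\pm$, according to the exit. It is an affine function of $B$. By (\ref{insert}), $m+\lambda=nA+\lambda Q$. Thus (\ref{E2}) reduces to the following problem for square integrable martingales $A$ and $x=x_0+\int\pi\,dW^1$ on $[0,1]$:
\begin{equation}\label{red}
Z^{A,1}=(nA+\lambda Q)Z^{B,1},\qquad A_1=M_\pm x_1+\lambda f_\pm.
\end{equation}

Before the exit, $B$ takes a fixed value $B'$ at the start of each round and a fixed value $B''$ in the middle. They satisfy $B'=pB''+(1-p)B_-$ and $B''=(B'+B_+)/2$. By the choice of $\delta$ and $p$, this gives $n(B''-B')=n(B_+-B'')=\delta$.

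In the second half of a round, the martingale $Y:=n(B-B'')$ therefore starts at $0$, and ends at $-\delta$ on $\mathcal C$ and at $\delta$ on $\mathcal C^c$. In particular $|Y|\le|\delta|$, and its total quadratic variation $\langle Y\rangle$ has mean $\delta^2$. Let $\cE$ be the terminal value of its stochastic exponential. Then
$$q:=\E[\cE^2;\mathcal C]=e^{-2\delta}\E[e^{-\langle Y\rangle};\mathcal C]=\tfrac12-\delta+O(\delta^2),\qquad q':=\E[\cE;\mathcal C^c]\in[0,1].$$
Consequently
\begin{equation}\label{modes}
(q/p)^{1/2}=1-\tfrac\delta2+O(\delta^2),\qquad(2p)^{1/2}=1-\tfrac\delta2+O(\delta^2).
\end{equation}
Let $a_k$ and $b_k$ be the $L^2$ norms of $A_{t_{2k}}$ and $(M_-M_+)^{1/2}x_{t_{2k}}$, each multiplied by the indicator that no exit has occurred by time $t_{2k}$. Define $a_k'$ and $b_k'$ in the same way at time $t_{2k+1}$.

\emph{Proof of} (i). Choose any $A_0\in\RR$. We construct $(x,A)$ forward in time, and keep it constant from the exit until time $1$. Consider a round that starts with values $(x,A)$.

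In the first half we do not trade. We let $A$ be the martingale that ends at $M_-x+\lambda f_-$ in case of exit, and otherwise at
$$A':=p^{-1}\big[A-(1-p)(M_-x+\lambda f_-)\big].$$
On this half $Z^{A,1}=Z^{B,1}=0$.

In the second half we solve $dA=(nA+\lambda Q)dB$, starting from $A'$. The end value is $A''=\cE A'+\lambda\xi$. Here $\xi$ is the end value of the solution of $d\xi=\xi\,dY+Q\,dB$ started at $0$, and it is determined by the increments of $W^1$. By (F1), Doob's inequality and localization, $\E\sup\xi^2\le8\delta^2\,\E\sup\xi^2+C$. So $\xi$ is bounded in $L^2$, uniformly in $k$.

We prescribe the end value of $x$ to be $x^+:=(A''-\lambda f_+)/M_+$ on $\mathcal C^c$, and
$$2\big(x-\E_{t_{2k+1}}[x^+;\mathcal C^c]\big)=2x-2q'A'/M_++\text{const}\qquad\text{on }\mathcal C.$$
This variable has conditional mean $x$. Given $\cF_{t_{2k+1}}$, it depends only on the increments of $W^1$. It is therefore reached by a stochastic integral with respect to $W^1$.

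With $C$ independent of $k$ and $r_k:=(p/2)^{k/2}$, these formulas give
\begin{align*}
a_k'&\le p^{-1/2}(a_k+\e b_k)+Cr_k,&b_k'&=p^{1/2}b_k,\\
a_{k+1}&\le q^{1/2}a_k'+Cr_k,&b_{k+1}&\le\sqrt2\,(b_k'+\e a_k')+Cr_k.
\end{align*}
Here $\delta>0$. By (\ref{modes}), for small $c_1$,
$$a_{k+1}+b_{k+1}\le(1-\delta/4)(a_k+b_k)+Cr_k.$$
So $a_k+b_k$ decays geometrically. The increments of $x$ and $A$ in round $k$ have $L^2$ norm at most $C(a_k+b_k+r_k)$. Hence $x$ and $A$ are square integrable martingales on $[0,1]$, and they solve (\ref{red}). Finally $m_0=nA_0+\lambda(Q_0-1)$, where $A_0$ was arbitrary.

\emph{Proof of} (ii). Take any solution with $\lambda=0$. Write $t,t',t''$ for $t_{2k},t_{2k+1},t_{2k+2}$, and work on the event that no exit has occurred yet.

Let $\mathcal C'$ be the event ``continue'' of the first half. The martingale $x$ is orthogonal to $W^2$. Hence $\E_t[x_{t'};\mathcal C']=px_t$ and $\E_t[x_{t'};\mathcal C'^c]=(1-p)x_t$. By (\ref{insert}), $\E_t[A_{t'};\mathcal C']=A_t-(1-p)M_-x_t$. The conditional Cauchy--Schwarz inequality gives
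$$b_k'\ge p^{1/2}b_k,\qquad a_k'\ge p^{-1/2}(a_k-\e b_k).$$

In the second half, $dA=A\,dY+Z^{A,2}dW^2$. Condition on the $\sigma$-field $\mathcal G$ generated by $\cF_{t'}$ and $W^1$. This removes the last integral, so $\E[A_{t''}|\mathcal G]=\cE A_{t'}$. By (\ref{insert}) again, $\E_{t'}[x_{t''};\mathcal C]=x_{t'}-q'A_{t'}/M_+$. Therefore
$$a_{k+1}\ge q^{1/2}a_k',\qquad b_{k+1}\ge\sqrt2\,(b_k'-\e a_k').$$
Now $\delta<0$. For small $c_1$, (\ref{modes}) gives
$$a_{k+1}+b_{k+1}\ge(q^{1/2}-\sqrt2\,\e)a_k'+\sqrt2\,b_k'\ge a_k+b_k.$$
On the other hand $a_k+b_k\to0$, because $\sup|A|$ and $\sup|x|$ are square integrable and $(p/2)^k\to0$. Hence $b_0=0$, that is, $x_0=0$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{T2}
There is an absolute constant $C_0$ with the following property. If $\om e^{\om K}\ge C_0$, then $\sM(\om,K)$ contains two markets, each with one stock, $d=2$, $\sigma=(1,0)$ and $r>0$, that behave as follows.

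{\rm(i)} In the first market, for all $x_0\in\RR$, $\gamma\ge0$ and $z\in\RR$, there is an equilibrium with $\E[X_T]=z$. It satisfies (\ref{ineq}) at every $t$.

{\rm(ii)} In the second market, for each $\gamma\ge0$, at most one initial wealth $x_0$ admits an equilibrium. For $\gamma=0$ there is no equilibrium unless $x_0=0$.
\end{theorem}

\begin{proof}
By Lemma \ref{char}, a market realizing the model of Proposition \ref{loop} has property (i) if $\Delta>0$. It has property (ii) if $\Delta<0$, since the difference of two equilibria with the same $\gamma$ is a solution with $\lambda=0$. It remains to find suitable pairs of states for both signs of $\Delta$.

First let $\om$ be small, and use Lemma \ref{extreme} with $L=2/c_1$. Take $M_-=\om/L$ and $M_+=L/\om$. Take $(B_-,B_+)$ within $O(\om^{7/5})$ of $(1,e^\om)$ or of $(e^\om,1)$. Then $\Delta=\pm\om(1+o(1))$ and $\e=\om/L\le c_1|\Delta|$. The cost is at most $\om^{-1}\log(C_3/\om)$, with $C_3$ absolute. So there is an absolute $\om_0>0$ such that the conclusion holds whenever $\om\le\om_0$ and $\om e^{\om K}\ge C_3$.

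Next use Lemma \ref{free} with $n=1$ and $B_+-B_-=\pm c_1$. Choose $M_+$ small, and then $M_-\le c_1^4M_+$ small. This shows that the conclusion holds for $\sM(\om_1,0)$, with some absolute $\om_1$. Hence it holds whenever $\om\ge\om_1$.

Finally, let $\om_0<\om<\om_1$ and $\om e^{\om K}\ge C_0$. Then $K\ge\om_1^{-1}\log(C_0/\om_1)$. If $C_0\ge C_3$ is large enough, this gives $\om_0e^{\om_0K}\ge C_3$. Since $\sM(\om_0,K)\subset\sM(\om,K)$, the proof is complete.
\end{proof}

Theorems \ref{T1} and \ref{T2} immediately locate the threshold.

\begin{corollary}
Let $\om_*(K)$ be the supremum of those $\om$ for which every market in $\sM(\om,K)$ has exactly one equilibrium for all $x_0$ and $\gamma$. Then $c_0\le\om_*(K)e^{K\om_*(K)}\le C_0$ for all $K\ge0$. In particular,
$$\om_*(K)=\frac{\log K-\log\log K+O(1)}K\qquad\text{as }K\to\infty.$$
The same holds if ``exactly one'' is replaced by ``at least one'' or by ``at most one''.
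\end{corollary}

\subsection{Infinitely many equilibria with bounded wealth}

The equilibria of Theorem \ref{T2} were only shown to be square integrable. The next result shows that uniqueness can fail even if wealth is required to be bounded.

\begin{theorem}\label{T3}
There is a market satisfying {\rm(H0)}, with one stock, $d=2$, $\sigma=(1,0)$, $\beta=0$ and $r>0$, that has the following properties.

{\rm(i)} There is an infinite-dimensional space $\mathscr V$ of strategies, each generating a bounded wealth process from zero capital, such that for all $x_0$ and $\gamma$ the set of equilibria is invariant under translation by $\mathscr V$.

{\rm(ii)} For $\gamma=0$ and every $x_0$, there are infinitely many equilibria with bounded wealth.

All equilibria of this market satisfy (\ref{ineq}) at every $t$.
\end{theorem}

\begin{proof}
Let $L$ be a large constant. We take $\theta=0$ and $\lambda=0$, and construct the martingale $(B,x/L,m,A)$ directly on the intervals $[t_i,t_{i+1}]$, where $t_i=1-2^{-i}$. Each row of the table below uses one interval and one fair coin, namely the sign of the increment of the indicated Brownian motion. During the interval, the vector is the conditional expectation of its end value.
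$$\begin{array}{c|c|c|c|c}
\text{row}&\text{coin}&\text{start}&\text{continue}&\text{exit}\\\hline
1&W^1&(9,1,1,3)&(9,0,1,3)&(9,2,1,3)\\
2&W^1&(9,0,1,3)&(9,-1,1,3)&(9,1,1,3)\\
3&W^1&(9,-1,1,3)&(5,-3,1,-1)&(13,1,1,7)\\
4&W^1&(5,-3,1,-1)&(5,1,3,-1)&(5,-7,-1,-1)\\
5&W^2&(5,1,3,-1)&(9,1,-1,-3)&(1,1,7,1)
\end{array}$$
In each row the start is the average of the two outcomes. Between rows 1 and 2 we leave one interval $I_*$ idle. Row 5 continues to the start of row 3, with the signs of $(x,m,A)$ reversed. We repeat rows 3--5, with alternating signs, until an exit occurs. After the exit the vector stays constant until time $1$.

At every exit, $x$, $m$ and $A$ are non-zero and have the same sign. Only five triples $(B,m/A,A/x)$ arise. For large $L$, Lemma \ref{free} provides models with these states. At time $1$ we insert the model corresponding to the exit, and continue $x$ by a multiple of its basic solution. All processes are bounded and an exit occurs a.s. So $B,m,A$ are the martingales that Section 3 associates with this model and this $x$.

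We check (\ref{E2}). In rows 1, 2 and 4, both $A$ and $B$ are constant. In row 3, $m$ is constant and $dA=m\,dB$. In these four rows $x$ is an integral with respect to $W^1$. In row 5, $x$ is constant and $Z^{A,1}=Z^{B,1}=0$. Thus $x$ is a bounded solution with $\lambda=0$ and $x_0=L$. Its multiples give bounded solutions for every initial value.

Let $E$ be the event that row 1 continues. On $E$ we have $x=0$ during $I_*$. Let $\zeta$ be any bounded variable with mean zero that is determined by the increments of $W^2$ on $I_*$. Define $x^\zeta:=0$ up to the end of $I_*$, and $x^\zeta:=\mathbf 1_E\,\zeta x$ afterwards. The associated martingales $(m^\zeta,A^\zeta)$ vanish before $I_*$. They equal $\mathbf 1_E\,\E_t[\zeta]\,(1,3)$ on $I_*$, and $\mathbf 1_E\,\zeta\,(m,A)$ afterwards.

Hence $x^\zeta$ is a bounded solution with $x_0=\lambda=0$. The map $\zeta\mapsto x^\zeta$ is linear and injective. Let $\mathscr V$ be the corresponding space of strategies in the market that realizes the model. Since $Z^{B,1}$ is bounded on a right neighbourhood of each time, all assertions follow from Lemma \ref{char}.
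\end{proof}

\section{Concluding remark}

For bounded coefficients and constant risk aversion, the open-loop equilibrium is unique if the market is complete (Remark \ref{complete}) or if the interest rate is deterministic (Theorem \ref{T1} with $\om=0$). When neither is assumed, the size of $\om e^{\om K}$ decides, up to absolute constants, whether existence and uniqueness hold throughout $\sM(\om,K)$.

The threshold concerns the whole class. Individual markets above it may be well posed. By Proposition \ref{wp}, a failure requires the traded part $\Pi Z^B$ of the interest rate risk to be unbounded. We have not determined the best constants $c_0$ and $C_0$. We also do not know the corresponding threshold for equilibria with bounded wealth, or for state-dependent risk aversion.

\end{document}
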